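# An exponential alternating direction-based contraction method for separable convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal alternating direction-based contraction (PADBC) method of He, Peng and Wang makes one Gauss–Seidel sweep over a quadratic augmented Lagrangian and then corrects the iterate in a Euclidean norm. We ask whether a nonquadratic choice of the two phases can make the convergence rate nearly independent of the size of the problem. We give a method with an exponential penalty and an explicit correction, for $m$ convex blocks coupled by $l$ separable convex inequalities. Suppose that the subproblems can be solved, that a saddle point exists, and that a known number $\rho_j$ bounds the sum of the positive terms of the $j$-th constraint at that point. For any prescribed $\nu>0$, the average of $T$ trial points then exceeds the optimal value by at most $\nu/T$. It violates the $j$-th constraint by at most $\rho_j/T$ times a factor that is polylogarithmic in $m$, $l$ and the size of the multiplier relative to $\nu$. With scalar blocks, the method solves mixed packing and covering systems with $N$ nonzero entries to relative accuracy $\epsilon$, deterministically, in $O(N\epsilon^{-1}\log^2N\log(N/\epsilon))$ operations on real numbers.

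**Keywords:** alternating direction method, contraction method, exponential penalty, separable structure, mixed packing and covering

## 1 Introduction

A convex program whose $m$ blocks of variables interact only through $l$ linear equations can be written as

$$\min\Big\{\theta(x)=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ \ x_i\in\mathcal X_i\Big\}.\tag{1.1}$$

Here the functions $\theta_i:\Re^{n_i}\to\Re$ are convex and the sets $\mathcal X_i$ are nonempty, closed and convex. We write $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_m$ and $Ax=\sum_iA_ix_i$. For a positive definite matrix $H$, the augmented Lagrangian is

$$\theta(x)-\lambda^T(Ax-b)+\tfrac12\|Ax-b\|_H^2.\tag{1.2}$$

Minimizing (1.2) block by block and then updating $\lambda$ may fail to converge when $m\ge3$ [5, 17]. The PADBC method of He, Peng and Wang [8] uses such a sweep, with proximal terms $\frac{r_i}2\|x_i-x_i^k\|^2$, only to obtain a trial point. A second phase then reduces the distance to the solution set in a norm $\|\cdot\|_G$.

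The matrix $G$ in [8] is unrelated to $H$ and $r_i$, since the two phases are linked by a single inequality. All three choices are nevertheless quadratic. The $O(1/T)$ bounds known for methods of this family (see, e.g., [9, 18]) accordingly contain Euclidean distances, which are sums over all blocks and all constraints. This suggests the following question.

*Do the two phases have to be quadratic, and can another choice make the number of sweeps nearly independent of the numbers of blocks and constraints?*

Three lines of earlier work bear on this question.

- **Nonquadratic penalties.** For one block, the exponential method of multipliers is classical [14]. For several blocks, see the incremental methods of [3], the Bregman alternating direction methods of [11, 16], and the Bregman half-space projection method of [6]. The two-block rate in [16] requires a strongly convex kernel and retains a Euclidean distance.

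- **Accuracy in the maximum norm.** The exponential potential method of Grigoriadis and Khachiyan [7] depends logarithmically on $l$. Its subproblems are simpler than ours, but its iteration bound is of order $\epsilon^{-2}$ and grows polynomially with $m$. Sherman [13] obtained the order $\epsilon^{-1}\log l$ for linear inequalities over a box. His error is measured against the $\ell_1$ norms of the rows, that is, against the range of the constraints over the whole box.

- **Nonnegative linear programs.** For mixed packing and covering systems with $N$ nonzero entries, Young [19] needs $\tilde O(N/\epsilon^2)$ operations, where $\tilde O$ hides logarithmic factors. Boob, Sawlani and Wang [4] need $\tilde O(N/\epsilon)$ times the largest number of nonzero entries in a row. The bound $\tilde O(N/\epsilon)$ was obtained, by randomized methods, for pure packing and pure covering problems [1, 15].

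We answer the question for the more general problem

$$\min\Big\{\theta(x)\ \Big|\ g_j(x):=\sum_{i\in I_j}g_{ij}(x_i)\le0,\ \ j=1,\dots,l,\ \ x\in\mathcal X\Big\},\tag{1.3}$$

where the $g_{ij}:\Re^{n_i}\to\Re$ are convex and $I_j$ is the nonempty set of blocks occurring in the $j$-th constraint. Constant terms are assigned to a block whose set $\mathcal X_i$ is a single point. Put $\bar m=\max_j|I_j|\le m$ and $[a]_+=\max\{a,0\}$. The method takes one scale $\rho_j>0$ for each constraint. We call a feasible point $x^*$ **admissible** if

$$\sum_{i\in I_j}[g_{ij}(x_i^*)]_+\le\rho_j,\qquad j=1,\dots,l.\tag{1.4}$$

This is a condition at one point. It does not restrict the size of $g_{ij}$ elsewhere on $\mathcal X_i$. If each equation of (1.1) is written as two inequalities, then (1.4) holds whenever $\rho_j\ge\sum_i|(A_ix_i^*)_j|$. In particular, if $b>0$ and $A_ix_i\ge0$ on $\mathcal X_i$, every feasible point is admissible for $\rho=b$.

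Assume that the subproblems are solved, that $(x^*,\lambda^*)$ is a saddle point of (1.3), and that $x^*$ is admissible. For any $\nu>0$ chosen in advance, we prove that the average $\bar x$ of the first $T$ trial points satisfies

$$\theta(\bar x)\le\theta(x^*)+\frac\nu T,\qquad \frac{g_j(\bar x)}{\rho_j}\le\frac{16C}T\ln\Big(2l\Big(1+\frac{8C\rho^T\lambda^*}\nu\Big)\Big),\qquad C=O(\log 2\bar m).\tag{1.5}$$

No matrix norm, diameter or Lipschitz constant appears. For a feasibility problem with an admissible point, $O(\epsilon^{-1}\log 2\bar m\,\log 2l)$ sweeps give $g_j(\bar x)\le\epsilon\rho_j$. As a consequence, mixed packing and covering systems can be solved in $\tilde O(N/\epsilon)$ operations. To our knowledge both results are new.

Several ingredients have precedents. Prices that rise exponentially while a resource is consumed are familiar from [2, 7, 19]. The geometry of our correction, in which the multiplier weights the primal variables, was suggested by the regularizers of [4, 13]. Keeping an additive account and bounding a cumulative error by its logarithm resembles the wealth arguments of online learning [12]. What we take from [8] is the separation of the two phases. It allows the sweep to work block by block while the correction works constraint by constraint.

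Section 2 isolates the part of the quadratic analysis that we keep and introduces a potential function. Section 3 describes the exponential sweep and the direction that it supplies. Section 4 states the contraction method and proves (1.5). Section 5 implements the sweep for scalar blocks, and Section 6 applies it to mixed packing and covering. Section 7 concludes.

## 2 Preliminaries

### 2.1 What the quadratic analysis uses

This subsection motivates the method and is not needed in the proofs. Consider the sweep of [8] with $r_i=0$. Let $e_i$ be the residual $Ax-b$ after $i$ blocks have been updated, and put $p_i=He_i-\lambda^k$. The trial point $\tilde x_i$ minimizes $\theta_i(x_i)+p_i^TA_ix_i$ over $\mathcal X_i$. Hence

$$\sum_{i=1}^mp_i^TA_i(\tilde x_i-x_i^*)\le\theta(x^*)-\theta(\tilde x).\tag{2.1}$$

The descent inequality (2.13) of [8] is a rearrangement of (2.1) combined with the saddle point inequality. The $i$-th block of the direction $d_1$ of [8] is $-A_i^T(p_i-p_0)$, and the error measure function is

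$$\varphi=\sum_{i=1}^m(He_i)^T(e_i-e_{i-1})+\|e_0\|_H^2 .$$

Its nonnegativity is proved in [8, Lemma 3.3] by a matrix identity. It also follows from

$$\sum_{i=1}^m\nabla\psi(e_i)^T(e_i-e_{i-1})\ge\psi(e_m)-\psi(e_0)\tag{2.2}$$

with $\psi=\frac12\|\cdot\|_H^2$. Inequality (2.2) holds for every differentiable convex $\psi$ and every $m$. We shall keep (2.1) and (2.2), and change both the penalty and the distance.

### 2.2 Admissible points

We scale the constraints by setting

$$\hat g_{ij}=\frac{g_{ij}}{8\rho_j},\qquad \hat g_j=\frac{g_j}{8\rho_j}.$$

To the $j$-th constraint we attach the index set $J_j=I_j\times\{+1,-1\}$.

**Lemma 2.1.** *Let $x^*$ be admissible. For each $j$ there is a probability vector $\pi_j^*$ on $J_j$ such that the numbers $z_{ij}^*=\frac14\big(\pi_j^*(i,+1)-\pi_j^*(i,-1)\big)$ satisfy*

$$z_{ij}^*\ge\hat g_{ij}(x_i^*)\quad(i\in I_j),\qquad\sum_{i\in I_j}z_{ij}^*=0.\tag{2.3}$$

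**Proof.** The positive numbers among the $\hat g_{ij}(x_i^*)$ have sum at most $\frac18$, and the sum of all of them is nonpositive. Multiply the negative ones by a common factor in $[0,1]$ so that the total becomes zero. The resulting numbers $z_{ij}^*$ satisfy (2.3) and $\sum_i|z_{ij}^*|\le\frac14$. Take $\pi_j^*(i,\sigma)=4[\sigma z_{ij}^*]_++c$, where $c\ge0$ makes the entries sum to one. $\square$

### 2.3 A potential function

Throughout the paper,

$$q=\lceil\log_2(2\bar m)\rceil,\qquad C=1000\,(q+2).\tag{2.4}$$

Fix a constraint and omit the index $j$. For a vector $v=(v_\alpha)_{\alpha\in J}$ with positive entries, define

$$S(v)=\Big(\sum_\alpha v_\alpha^{-q}\Big)^{-1/q},\qquad\Phi(v)=C\ln S(v),\tag{2.5}$$

and

$$\pi_\alpha=\frac{v_\alpha^{-q-1}}{\sum_\beta v_\beta^{-q-1}},\qquad\lambda=\frac{\pi^Tv}C,\qquad z_i=\frac{\pi(i,+1)-\pi(i,-1)}4,\qquad s=\sum_{i\in I}z_i.\tag{2.6}$$

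The vector $v$ will be the iterate for this constraint. It encodes a multiplier $\lambda>0$ and a provisional contribution $z_i$ of each block, which takes the place of $A_ix_i^k$. Note that $|s|\le\sum_i|z_i|\le\frac14$, and that $S$ and $\Phi$ increase in every entry of $v$.

**Lemma 2.2.** *Let $v_{\min}$ be the least entry of $v$, and let $\mathbf 1$ be the vector of ones. Then*

$$\tfrac12v_{\min}\le S(v)\le v_{\min}\le C\lambda\le2v_{\min},\tag{2.7}$$

$$S(v+t\mathbf 1)\ge S(v)+\tfrac t2,\qquad\forall\,t\ge0.\tag{2.8}$$

**Proof.** The first two inequalities follow from $|J|\le2^q$. The third holds because $C\lambda$ is an average of the entries of $v$. By Hölder's inequality,

$$C\lambda=\frac{\sum_\alpha v_\alpha^{-q}}{\sum_\alpha v_\alpha^{-q-1}}\le|J|^{1/(q+1)}\Big(\sum_\alpha v_\alpha^{-q-1}\Big)^{-1/(q+1)}\le2v_{\min}.$$

Minkowski's inequality for negative exponents gives $S(v+t\mathbf 1)\ge S(v)+tS(\mathbf 1)$, and $S(\mathbf 1)\ge\frac12$. $\square$

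**Lemma 2.3.** *If $h\in\Re^J$ and $\|h\|_\infty\le250$, then $v+\lambda h$ has positive entries and*

$$\Phi(v+\lambda h)-\Phi(v)\ge\pi^Th-\frac{\|h\|_\infty^2}{500}.\tag{2.9}$$

**Proof.** Put $\tau_\alpha=\lambda h_\alpha/v_\alpha$. By (2.7),

$$|\tau_\alpha|\le\frac{2\|h\|_\infty}C\le\frac1{2(q+2)},$$

which gives positivity. On this range, Bernoulli's inequality gives $(1+\tau)^{-q-2}\le2$. Taylor's formula therefore yields

$$(1+\tau_\alpha)^{-q}\le1-q\tau_\alpha+q(q+1)\tau_\alpha^2 .$$

Let $\omega_\alpha=v_\alpha^{-q}/\sum_\beta v_\beta^{-q}$, so that $C\omega_\alpha\tau_\alpha=\pi_\alpha h_\alpha$. Using $\ln a\le a-1$, we obtain

$$\Phi(v+\lambda h)-\Phi(v)=-\frac Cq\ln\sum_\alpha\omega_\alpha(1+\tau_\alpha)^{-q}\ge\pi^Th-(q+1)\sum_\alpha\pi_\alpha h_\alpha\tau_\alpha .$$

The subtracted term is at most $2(q+1)\|h\|_\infty^2/C\le\|h\|_\infty^2/500$. $\square$

## 3 Exponential alternating direction scheme

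Let positive vectors $v_1,\dots,v_l$ be given, and compute $\lambda_j$, $z_{ij}$ and $s_j$ from $v_j$ by (2.6). For $u=(u_i)_{i\in I_j}$ define the penalty

$$\Pi_j(u)=\lambda_j\Big\{\exp\Big(\sum_{i\in I_j}[u_i-z_{ij}]_+\Big)+\exp\Big(-\sum_{i\in I_j}[z_{ij}-u_i]_+\Big)-2\Big\}.\tag{3.1}$$

The exponential is applied separately to the total increase and the total decrease of the contributions. Up to terms of third order in $u-z$, the expression in braces equals

$$\sum_i(u_i-z_{ij})+\frac14\Big(\sum_i(u_i-z_{ij})\Big)^2+\frac14\Big(\sum_i|u_i-z_{ij}|\Big)^2 .$$

Thus (3.1) contains a multiplier term, a penalty term, and a proximal term in the $\ell_1$ norm across the blocks.

**The exponential alternating direction scheme.** For $i=1,\dots,m$, do the following. For each $j$ with $i\in I_j$, regard $\Pi_j$ as a function $\phi_{ij}$ of its $i$-th argument alone, with the earlier arguments equal to $u_{i'j}$ $(i'<i)$ and the later ones equal to $z_{i'j}$ $(i'>i)$. Compute

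$$\tilde x_i\in\arg\min\Big\{\theta_i(x_i)+\sum_{j:\,i\in I_j}\phi_{ij}\big(\hat g_{ij}(x_i)\big)\ \Big|\ x_i\in\mathcal X_i\Big\},\tag{3.2}$$

and set $u_{ij}=\hat g_{ij}(\tilde x_i)$.

We assume that the minima in (3.2) are attained, as they are when the sets $\mathcal X_i$ are bounded. Let

$$a_{ij}^+=\sum_{i'\in I_j,\ i'<i}[u_{i'j}-z_{i'j}]_+,\qquad a_{ij}^-=\sum_{i'\in I_j,\ i'<i}[z_{i'j}-u_{i'j}]_+ .$$

Then

$$\partial\phi_{ij}(y)=\begin{cases}\{\lambda_j\exp(a_{ij}^++y-z_{ij})\},&y>z_{ij},\\ \big[\lambda_j\exp(-a_{ij}^-),\ \lambda_j\exp(a_{ij}^+)\big],&y=z_{ij},\\ \{\lambda_j\exp(-a_{ij}^-+y-z_{ij})\},&y<z_{ij}.\end{cases}\tag{3.3}$$

So $\phi_{ij}$ is increasing and strictly convex, and (3.2) is a convex problem.

For finite convex functions $\phi$ and $g$ with $\phi$ nondecreasing, the subgradients of $\phi\circ g$ at $x$ are the products $p\gamma$ with $p\in\partial\phi(g(x))$ and $\gamma\in\partial g(x)$ [10, Theorem VI.4.3.1]. Hence the optimality conditions of (3.2) provide numbers $p_{ij}$ such that, with $\delta=0$,

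$$p_{ij}\in\partial\phi_{ij}(u_{ij}),\tag{3.4a}$$

$$\tilde x_i\in\arg\min\Big\{\theta_i(x_i)+\sum_{j:\,i\in I_j}p_{ij}\,\hat g_{ij}(x_i)\ \Big|\ x_i\in\mathcal X_i\Big\},\tag{3.4b}$$

$$\hat g_{ij}(\tilde x_i)-\delta\le u_{ij}\le\hat g_{ij}(\tilde x_i).\tag{3.4c}$$

We call the $p_{ij}$ *prices* and regard them as part of the solution of the subproblem. They are positive, and (3.3) determines them unless $u_{ij}=z_{ij}$. For use in Section 5, any collection $(\tilde x,u,p)$ satisfying (3.4) with a tolerance $\delta\ge0$ is called a **$\delta$-sweep**.

The sweep supplies, for each constraint, the direction $d_j\in\Re^{J_j}$ with entries

$$d_j(i,\sigma)=\frac\sigma4\,(p_{ij}-\bar\lambda_j)-\sum_{i'\in I_j}p_{i'j}u_{i'j},\qquad\text{where }\ \bar\lambda_j=\lambda_j(1+s_j).\tag{3.5}$$

The differences $p_{ij}-\bar\lambda_j$ correspond to $p_i-p_0$ in Subsection 2.1. The next two lemmas are the counterparts of (2.1) and (2.2).

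**Lemma 3.1.** *Let $x^*$ be admissible and let $\pi_j^*$ be given by Lemma 2.1. For every $\delta$-sweep,*

$$\sum_{j=1}^l(\pi_j^*)^Td_j\ge\theta(\tilde x)-\theta(x^*).\tag{3.6}$$

**Proof.** The entries of $\pi_j^*$ sum to one and the $z_{ij}^*$ sum to zero, so

$$(\pi_j^*)^Td_j=\sum_{i\in I_j}p_{ij}(z_{ij}^*-u_{ij})\ge\sum_{i\in I_j}p_{ij}\big(\hat g_{ij}(x_i^*)-\hat g_{ij}(\tilde x_i)\big).$$

The inequality uses $p_{ij}>0$, (2.3) and (3.4c). Sum over $j$ and apply (3.4b) to each block. $\square$

The remaining lemmas concern a single constraint, and we again omit $j$. Put

$$t^+=\sum_i[u_i-z_i]_+,\qquad t^-=\sum_i[z_i-u_i]_+,\qquad\xi=e^{t^+}-1,\qquad\eta=1-e^{-t^-}.$$

Then $\xi\ge0$, $0\le\eta<1$, and

$$\sum_iu_i=s+\ln(1+\xi)+\ln(1-\eta).\tag{3.7}$$

**Lemma 3.2.** *For every $\delta$-sweep,*

$$\lambda(1-\eta)\le p_i\le\lambda(1+\xi)\quad(i\in I),\qquad\sum_{i\in I}p_i(u_i-z_i)\ge\lambda(\xi-\eta).\tag{3.8}$$

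**Proof.** At $y=u_i$, every exponent in (3.3) lies between $-t^-$ and $t^+$. This proves the first assertion. By (3.4a),

$$p_i(u_i-z_i)\ge\phi_i(u_i)-\phi_i(z_i).$$

The right-hand side is the change in $\Pi$ caused by the $i$-th block. These changes add up to $\Pi(u)-\Pi(z)=\lambda(\xi-\eta)$. $\square$

The next lemma is the main step. It shows that the potential rises by at least the violation of the constraint, however large the contributions $u_i$ are.

**Lemma 3.3.** *For every $\delta$-sweep, the vector $v-d$ has positive entries and*

$$\Phi(v-d)-\Phi(v)\ge\sum_{i\in I}u_i.\tag{3.9}$$

**Proof.** Define

$$\Gamma=\xi-\eta+s+s^2,\qquad\zeta(i,\sigma)=\frac1\lambda\Big\{\sum_{i'}(p_{i'}-\bar\lambda)z_{i'}-\frac\sigma4(p_i-\bar\lambda)\Big\},\qquad h=\Gamma\mathbf 1+\zeta .$$

By (3.5) and (3.8),

$$-d(i,\sigma)=\sum_{i'}p_{i'}(u_{i'}-z_{i'})+\bar\lambda s+\lambda\zeta(i,\sigma)\ge\lambda h(i,\sigma).$$

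Since $\Phi$ is increasing, it suffices to prove both assertions with $v+\lambda h$ in place of $v-d$.

The definition of $z$ in (2.6) gives $\pi^T\zeta=0$, and hence $\pi^Th=\Gamma$. Put $\mu=\max\{\xi,\eta\}$. By (3.8), $|p_i-\bar\lambda|\le\lambda(\mu+|s|)$. Together with $|s|\le\sum_i|z_i|\le\frac14$, this yields

$$\|\zeta\|_\infty\le\tfrac12(\mu+|s|),\qquad|\Gamma|\le\mu+\tfrac54|s|,\qquad\|h\|_\infty\le\tfrac32\mu+\tfrac74|s|.\tag{3.10}$$

*Case 1: $\xi\le40$.* Here $\|h\|_\infty<61$, and the Cauchy–Schwarz inequality gives $\|h\|_\infty^2\le6(\mu^2+s^2)$. By Lemma 2.3, $v+\lambda h$ is positive and

$$\Phi(v+\lambda h)-\Phi(v)\ge\Gamma-\tfrac6{500}(\mu^2+s^2).$$

On the other hand, (3.7) gives

$$\begin{aligned}\Gamma-\sum_iu_i&=\big(\xi-\ln(1+\xi)\big)+\big(-\eta-\ln(1-\eta)\big)+s^2\\&\ge\frac{\xi^2}{2(1+\xi)}+\frac{\eta^2}2+s^2\ \ge\ \frac{\mu^2+s^2}{82}.\end{aligned}$$

Since $\frac1{82}>\frac6{500}$, the assertion follows.

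*Case 2: $\xi>40$.* Put $E=1+\xi>41$. Now $\mu=\xi$, and every entry of $h$ is at least

$$\Big(\xi-1-\frac14\Big)-\frac12\Big(\xi+\frac14\Big)=\frac\xi2-\frac{11}8\ge\frac{2E}5 .$$

In particular $v+\lambda h$ is positive. By (2.8) and $S(v)\le C\lambda$,

$$S(v+\lambda h)\ge S(v)+\frac{\lambda E}5\ge S(v)\Big(1+\frac E{5C}\Big).$$

For $a>0$ the function $c\mapsto c\ln(1+a/c)$ is increasing. Since $C\ge4$ and $1+E/20>3$, we obtain

$$\Phi(v+\lambda h)-\Phi(v)\ge4\ln\Big(1+\frac E{20}\Big)\ge\ln\frac{27E}{20}\ge\ln E+\frac14 .$$

By (3.7), the last quantity is at least $\sum_iu_i$. $\square$

Two features of the scheme were used. Because increases and decreases do not cancel in (3.1), the two numbers $\xi$ and $\eta$ bound all the prices, whatever the number of blocks. Because each block sees the exponential of the increases made before it, a large total violation is covered by Case 2.

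## 4 The contraction method and its convergence

**Exponential alternating direction-based contraction (EADBC) method.**

**Step 0.** Given $\rho_1,\dots,\rho_l>0$ and $\nu>0$, set $v_j^0=(\nu/l)\mathbf 1$ for $j=1,\dots,l$.

For $k=0,1,\dots,T-1$, do Steps 1 and 2.

**Step 1.** From $v^k$, produce a $\delta$-sweep $(\tilde x^k,u^k,p^k)$.

**Step 2.** With $d_j^k$ given by (3.5), set

$$v_j^{k+1}=v_j^k-d_j^k,\qquad j=1,\dots,l.\tag{4.1}$$

**Output.** $\bar x=\frac1T\sum_{k=0}^{T-1}\tilde x^k$.

By Lemma 3.3 the iterates stay positive, so the method is well defined. The correction has unit step length and treats each constraint separately. The first theorem describes the sense in which it is a contraction.

**Theorem 4.1.** *Let $\delta=0$, let $x^*$ be admissible, and let $y\in\Re^l$ be nonnegative. The function*

$$V(v)=\sum_{j=1}^l\big\{(\pi_j^*)^Tv_j-y_j\Phi(v_j)\big\}$$

*satisfies*

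$$V(v^{k+1})\le V(v^k)-\Big\{\theta(\tilde x^k)+\sum_{j=1}^ly_j\hat g_j(\tilde x^k)-\theta(x^*)\Big\}.\tag{4.2}$$

*In particular, $V(v^k)$ is nonincreasing when $(x^*,y)$ is a saddle point of the scaled problem.*

**Proof.** Multiply (3.9) for the $j$-th constraint by $y_j$, sum over $j$, and add (3.6). At a saddle point the expression in braces is nonnegative. $\square$

The function $V$ replaces the squared distance of [8]. To see this, suppose that $y_j$ and all entries of $\pi_j^*$ are positive. A suitable multiple $v_j^*$ of the vector with entries $\pi_j^*(i,\sigma)^{-1/(q+1)}$ encodes $\pi_j^*$ and $y_j$ through (2.6). Since $\nabla\Phi=\pi/\lambda$, the $j$-th term of $V$ is then, up to a constant, $y_j$ times the Bregman distance of the convex function $-\Phi$ between $v_j$ and $v_j^*$.

**Theorem 4.2.** *For every admissible $x^*$, every $\delta\ge0$ and every $T\ge1$, the output of the EADBC method satisfies*

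$$\theta(\bar x)-\theta(x^*)+\frac\nu{2lT}\sum_{j=1}^l\exp\Big\{\frac TC\Big(\frac{g_j(\bar x)}{8\rho_j}-\bar m\delta\Big)\Big\}\le\frac\nu T.\tag{4.3}$$

**Proof.** Let $v_j'$ be the iterate after $T$ corrections, and put $B_j=(\pi_j^*)^Tv_j'$. We have $\sum_j(\pi_j^*)^Tv_j^0=\nu$. Summing (3.6) over $k$ and using the convexity of $\theta$ gives

$$\sum_{j=1}^lB_j+T\big(\theta(\bar x)-\theta(x^*)\big)\le\nu.\tag{4.4}$$

By the convexity of $g_j$, (3.4c) and Lemma 3.3,

$$T\big(\hat g_j(\bar x)-\bar m\delta\big)\le\sum_{k=0}^{T-1}\sum_{i\in I_j}u_{ij}^k\le C\ln\frac{S(v_j')}{S(v_j^0)}.$$

By (2.7), $S(v_j^0)\ge\nu/(2l)$. Also $S(v_j')\le B_j$, because $B_j$ is an average of the entries of $v_j'$. Therefore

$$B_j\ge\frac\nu{2l}\exp\Big\{\frac TC\big(\hat g_j(\bar x)-\bar m\delta\big)\Big\}.$$

Substituting this in (4.4) proves (4.3). $\square$

**Theorem 4.3.** *Let $x^*$ be admissible, and let $\bar x$ be the output of the EADBC method after $T$ iterations.*

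1. *We have $\theta(\bar x)\le\theta(x^*)+\nu/T$.*

2. *If $\theta\equiv0$, then for every $j$,*
$$g_j(\bar x)\le8\rho_j\Big(\frac{C\ln(2l)}T+\bar m\delta\Big).\tag{4.5}$$

3. *Let $\delta=0$, and suppose that $\lambda^*\ge0$ satisfies $\theta(x)+\sum_j\lambda_j^*g_j(x)\ge\theta(x^*)$ for all $x\in\mathcal X$. Put*
$$\Lambda=\sum_j\rho_j\lambda_j^*,\qquad\epsilon_T=\frac{16C}T\ln\Big(2l\Big(1+\frac{8C\Lambda}\nu\Big)\Big).$$
*Then $g_j(\bar x)\le\rho_j\epsilon_T$ for every $j$, and $\theta(\bar x)\ge\theta(x^*)-\Lambda\epsilon_T$. As $T\to\infty$, every cluster point of the outputs solves (1.3).*

**Proof.** For the first assertion, discard the sum in (4.3). For the second, keep one of its terms.

For the third, put $Y=\max_jTg_j(\bar x)/(8C\rho_j)$. If $Y\le0$, the bound on $g_j(\bar x)$ is clear. Otherwise the assumption on $\lambda^*$ gives $\theta(x^*)-\theta(\bar x)\le8C\Lambda Y/T$. Since $\max\{1,Y\}\le e^{Y/2}$, it follows from (4.3) that

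$$e^Y\le2l\Big(1+\frac{8C\Lambda Y}\nu\Big)\le2l\Big(1+\frac{8C\Lambda}\nu\Big)e^{Y/2}.$$

Taking logarithms gives $g_j(\bar x)\le\rho_j\epsilon_T$. The lower bound on $\theta(\bar x)$ follows from the assumption on $\lambda^*$. The last claim follows from the continuity of $\theta$ and $g_j$ and the closedness of $\mathcal X$. $\square$

Apart from its constant and its logarithmic factor, (4.5) cannot be improved. A standard chain argument shows this on the cyclic matrix of [8, Section 1] with its last row removed.

**Proposition 4.4.** *Let $\delta=0$, and suppose that ties in (3.4) are broken by a rule depending only on the subproblem. For every $T$ there is a feasibility problem with $\bar m=2$, $l=2T$, $\rho_j=1$ and an admissible point, on which $\max_jg_j(\bar x)\ge1/T$.*

**Proof.** Take $m=T+1$ scalar blocks and the constraints $\pm(x_i-x_{i+1})\le0$ for $i<m$. Let $\mathcal X_i=[-1,1]$ for $i<m$, and let $\mathcal X_m=\{c\}$ with $c=\pm1$. The point $c\mathbf 1$ is admissible.

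The $i$-th subproblem depends only on its own data, on the output of block $i-1$ in the current sweep, and on the outputs of blocks $i-1$, $i$ and $i+1$ in earlier sweeps. By induction, the outputs of the blocks $i\le m-1-k$ in sweep $k$ do not depend on $c$. Hence $\bar x_1$ does not depend on $c$, and $|\bar x_1-\bar x_m|\ge1$ for one of the two signs. One of the $T$ differences $|\bar x_i-\bar x_{i+1}|$ is then at least $1/T$. $\square$

## 5 Scalar version of the exponential scheme

We now apply the method to a linear system

$$Ax\le b,\qquad x\in[0,1]^n,\tag{5.1}$$

where $A=(a_{ji})\in\Re^{l\times n}$ has $N$ nonzero entries and no zero row or column. Each coordinate is a block with $\theta_i=0$ and $g_{ij}(x_i)=a_{ji}x_i$, and it belongs to $I_j$ only if $a_{ji}\ne0$. One further block carries the constants $-b_j$. Thus $\bar m-1$ is the largest number of nonzero entries in a row. Put

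$$U=\max\Big\{1,\ \max_{i,j}\frac{|a_{ji}|}{\rho_j}\Big\}.$$

An *operation* means an arithmetic operation, a comparison, or an evaluation of $\exp$ or $\ln$ on real numbers.

**Lemma 5.1.** *For $0<\delta\le\frac12$, a $\delta$-sweep for (5.1) and the subsequent correction can be carried out in $O(N\log(U/\delta))$ operations.*

**Proof.** Formulas (2.6), (3.5) and (4.1) cost $O(N)$ operations in total. So do the running sums $a_{ij}^\pm$ and the constant block, for which we take $u_{ij}=-b_j/(8\rho_j)$ and any prices allowed by (3.3).

Fix a coordinate $i$, and let $j$ range over the rows containing it. Put $c_j=a_{ji}/(8\rho_j)$. With $\phi_{ij}'$ denoting the right derivative, define

$$P_j(x)=\phi_{ij}'(c_jx-\delta/2),\qquad D(x)=\sum_jc_jP_j(x).$$

If $D(0)\ge0$, take $\tilde x_i=0$. Otherwise, if $D(1)\le0$, take $\tilde x_i=1$. In both cases $u_{ij}=c_j\tilde x_i-\delta/2$ and $p_{ij}=P_j(\tilde x_i)$ satisfy (3.4).

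In the remaining case, $O(\log(U/\delta))$ bisection steps give $x'<x''$ in $[0,1]$ with

$$D(x')<0\le D(x''),\qquad|c_j|(x''-x')\le\delta/2\quad\text{for all }j .$$

Choose the convex combination $(p_{ij})_j$ of the vectors $P(x')$ and $P(x'')$ for which $\sum_jc_jp_{ij}=0$, and take $\tilde x_i=x'$. The objective in (3.4b) is then identically zero, so (3.4b) holds. Set

$$u_{ij}=z_{ij}+\big[\ln(p_{ij}/\lambda_j)-a_{ij}^+\big]_+-\big[\ln(\lambda_j/p_{ij})-a_{ij}^-\big]_+ .$$

This formula inverts (3.3), so (3.4a) holds. It is nondecreasing in $p_{ij}$, so $u_{ij}$ lies between $c_jx'-\delta/2$ and $c_jx''-\delta/2$. This gives (3.4c). Finally, the cost of each evaluation of $D$ is proportional to the number of nonzero entries in the $i$-th column. $\square$

**Theorem 5.2.** *Let $0<\epsilon<1$ and $\rho>0$. In*

$$O\Big(\frac N\epsilon\,\log\bar m\,\log(2l)\,\log\frac{\bar mU}\epsilon\Big)$$

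*operations, the EADBC method computes a point $\bar x\in[0,1]^n$ with the following property. If (5.1) has a solution $x^*$ such that*

$$[-b_j]_++\sum_i[a_{ji}x_i^*]_+\le\rho_j,\qquad j=1,\dots,l,\tag{5.2}$$

*then $A\bar x\le b+\epsilon\rho$.*

**Proof.** Condition (5.2) says that $x^*$ is admissible. Take $\nu=1$, $\delta=\epsilon/(16\bar m)$ and $T=\lceil16C\ln(2l)/\epsilon\rceil$, and apply (4.5) and Lemma 5.1. $\square$

With $\rho_j=|b_j|+\sum_i|a_{ji}|$, condition (5.2) holds for every solution, and the guarantee is of the kind obtained in [13]. The gain in Theorem 5.2 is that $\rho_j$ need only bound the terms at one solution. The range of a constraint over the rest of the box enters only through a logarithm.

## 6 Application to mixed packing and covering

A mixed packing and covering system has the form

$$Px\le\mathbf 1,\qquad Qx\ge\mathbf 1,\qquad x\ge0,\tag{6.1}$$

where $P$ and $Q$ have nonnegative entries. Let $N\ge2$ be their total number of nonzero entries. We assume that every row and every variable has a nonzero entry.

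**Theorem 6.1.** *For $0<\epsilon<1$, there is a deterministic algorithm that uses*

$$O\Big(\frac N\epsilon\,\log^2N\,\log\frac N\epsilon\Big)$$

*operations and either returns $x\ge0$ with $Px\le(1+\epsilon)\mathbf 1$ and $Qx\ge(1-\epsilon)\mathbf 1$, or correctly reports that (6.1) has no solution.*

**Proof.** We begin with standard reductions, which cost $O(N)$ operations. If a variable does not occur in $P$, give it a value large enough to satisfy every covering row containing it, and delete the variable and those rows. If no variable remains, we are done.

Scale the $n$ remaining variables so that the largest entry of each column of $P$ is one. Every solution then lies in $[0,1]^n$. Set aside each covering row that has an entry larger than $2n/\epsilon$.

Write the remaining system in the form (5.1) and take $\rho_j=1$, so that $U\le2n/\epsilon$. Every solution $x^*$ satisfies (5.2). Indeed, the left-hand side of (5.2) equals $(Px^*)_j\le1$ for a packing row, and it equals $1$ for a covering row $-(Qx)_j\le-1$.

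Apply Theorem 5.2 with accuracy $\epsilon/2$, and put

$$x=\bar x+\frac\epsilon{2n}\mathbf 1 .$$

The added term satisfies the rows that were set aside, and it raises each packing row by at most $\epsilon/2$. Hence, if (6.1) has a solution, then $x$ together with the deleted variables satisfies the required inequalities. We undo the scaling, test these inequalities, and report infeasibility if the test fails. The operation count follows from $l,n\le N$ and $\bar m\le N+1$. $\square$

## 7 Conclusions

Neither phase of an alternating direction-based contraction method has to be quadratic. With the penalty (3.1) and the correction (4.1), the averaged trial points have an $O(1/T)$ error bound that depends only polylogarithmically on the numbers of blocks and constraints. The scales $\rho_j$ must be known in advance, but they need to satisfy (1.4) at only one solution. For nonnegative linear programs they are given by the right-hand side, and the resulting bound compares with earlier ones as follows.

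| Method | Problem class | Operations | Randomized |
|---|---|---|---|
| Young [19] | mixed packing and covering | $\tilde O(N/\epsilon^2)$ | no |
| Boob, Sawlani and Wang [4] | mixed packing and covering | $\tilde O(N\bar m/\epsilon)$ | no |
| Allen-Zhu and Orecchia [1]; Wang, Rao and Mahoney [15] | pure packing or pure covering | $\tilde O(N/\epsilon)$ | yes |
| EADBC (Theorem 6.1) | mixed packing and covering | $\tilde O(N/\epsilon)$ | no |

The bounds concern averages, and we have not proved that the individual trial points converge. The operation counts refer to exact real arithmetic. The constant in (2.4) was chosen to keep the proof of Lemma 3.3 short, and we make no claim about practical speed with this value.

## References

[1] Z. Allen-Zhu and L. Orecchia, Nearly linear-time packing and covering LP solvers, *Mathematical Programming*, 175, pp. 307–353, 2019.

[2] B. Awerbuch, Y. Azar and S. Plotkin, Throughput-competitive on-line routing, *Proceedings of the 34th IEEE Symposium on Foundations of Computer Science*, 1993.

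[3] D. P. Bertsekas, Incremental aggregated proximal and augmented Lagrangian algorithms, arXiv:1509.09257, 2015.

[4] D. Boob, S. Sawlani and D. Wang, Faster width-dependent algorithm for mixed packing and covering LPs, *Advances in Neural Information Processing Systems*, 32, 2019.

[5] C. Chen, B. S. He, Y. Ye and X. M. Yuan, The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent, *Mathematical Programming*, 155, pp. 57–79, 2016.

[6] P. L. Combettes and Q. V. Nguyen, Solving composite monotone inclusions in reflexive Banach spaces by constructing best Bregman approximations from their Kuhn–Tucker set, *Journal of Convex Analysis*, 23, pp. 481–510, 2016.

[7] M. D. Grigoriadis and L. G. Khachiyan, Fast approximation schemes for convex programs with many blocks and coupling constraints, *SIAM Journal on Optimization*, 4, pp. 86–107, 1994.

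[8] B. S. He, Z. Peng and X. F. Wang, Proximal alternating direction-based contraction methods for separable linearly constrained convex optimization, *Frontiers of Mathematics in China*, 6, pp. 79–114, 2011.

[9] B. S. He and X. M. Yuan, On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method, *SIAM Journal on Numerical Analysis*, 50, pp. 700–709, 2012.

[10] J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms I*, Springer-Verlag, 1993.

[11] S. Ma, L. Xiao and R. Zhao, Bregman Douglas–Rachford splitting method, preprint, 2025.

[12] F. Orabona and D. Pál, Coin betting and parameter-free online learning, *Advances in Neural Information Processing Systems*, 29, 2016.

[13] J. Sherman, Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow, *Proceedings of the 49th ACM Symposium on Theory of Computing*, 2017.

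[14] P. Tseng and D. P. Bertsekas, On the convergence of the exponential multiplier method for convex programming, *Mathematical Programming*, 60, pp. 1–19, 1993.

[15] D. Wang, S. Rao and M. W. Mahoney, Unified acceleration method for packing and covering problems via diameter reduction, *Proceedings of the 43rd International Colloquium on Automata, Languages, and Programming*, 2016.

[16] H. Wang and A. Banerjee, Bregman alternating direction method of multipliers, *Advances in Neural Information Processing Systems*, 27, 2014.

[17] K. Xu and X. F. Wang, AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block, arXiv:2608.14396, 2026.

[18] Y. Xu, Hybrid Jacobian and Gauss–Seidel proximal block coordinate update methods for linearly constrained convex programming, arXiv:1608.03928, 2016.

[19] N. E. Young, Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs, arXiv:1407.3015, 2014.
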